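\documentclass[10pt,english,aps,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Circular Coloring of Random Graphs:\\ Full Replica Symmetry Breaking in the Colorable Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a circular coloring with five colors, adjacent nodes must receive consecutive colors modulo five. The cavity method suggests that the solutions of this problem on sparse random graphs can require full replica symmetry breaking although their energy is zero. We prove this for Erd\H{o}s--R\'enyi graphs, with their few triangles removed, of average degree slightly above $c_*=6-2\sqrt5$. Up to $c_*$ the replica symmetric solution is exact. Just beyond $c_*$ the graph is still colorable, and every ultrametric pattern of overlaps in a whole interval is realized by proper colorings at no exponential cost. After a perturbation that does not change the entropy density, every limiting Parisi function is continuous and non-constant. The same holds along the spin-glass instability line at all temperatures below $1/\log(1+\sqrt5)$. The interaction is not convex, and the proof uses no variational formula for the free energy.
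\end{abstract}

\maketitle

\section{Introduction}

The cavity method describes the solutions of a random constraint satisfaction problem by a hierarchy of clusters \cite{MP01}. In the best understood problems this hierarchy has at most one level. Schmidt, Guenther and Zdeborov\'a \cite{SGZ} proposed circular coloring as a problem of a different kind. For five colors on random 3-regular graphs they found zero ground state energy and an unstable one-step solution. They concluded that the set of solutions probably needs full replica symmetry breaking (FRSB), and suggested it as a place to study FRSB rigorously in a diluted system. For Erd\H{o}s--R\'enyi graphs they located a spin-glass instability at average degree $1.53$. This paper proves that FRSB sets in at that point.

Let $G$ be obtained from $G(n,c/n)$ by deleting the edges that lie in triangles, since a triangle cannot be colored. With probability bounded away from zero nothing is deleted. Statements that hold with high probability (w.h.p.) therefore also hold for $G(n,c/n)$ conditioned to be triangle-free. For $\sigma\in\mathbb{Z}_5^n$ and $\beta\in(0,\infty]$ put
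\[
\mu(\sigma)=\frac1Z\prod_{ij\in G}\psi(\sigma_i,\sigma_j),\qquad
\psi(s,t)=\begin{cases}1&s-t=\pm1,\\ e^{-\beta}&\text{otherwise.}\end{cases}
\]
At $\beta=\infty$ this is the uniform measure on proper circular colorings.

The stochastic matrix $P=\psi/(2+3e^{-\beta})$ has, besides $1$, the double eigenvalues
\[
\lambda=-\frac{2(1-e^{-\beta})}{2+3e^{-\beta}}\cos\frac\pi5,\qquad
\lambda'=\frac{2(1-e^{-\beta})}{2+3e^{-\beta}}\cos\frac{2\pi}5 .
\]
The eigenfunctions of $\lambda$ are the coordinates of $z(s)=\sqrt2\,(\cos\frac{4\pi s}5,\sin\frac{4\pi s}5)$. The overlap, the instability point and the replica symmetric free entropy are
\[
R(\sigma,\sigma')=\frac1{2n}\sum_i z(\sigma_i)\cdot z(\sigma'_i),\qquad c_*=\lambda^{-2},\qquad
\varphi(c)=\log5+\frac c2\log\frac{2+3e^{-\beta}}5 .
\]
Throughout the paper we fix
\begin{equation}
\log(1+\sqrt5)<\beta\le\infty. \label{eq:beta}
\end{equation}
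This is equivalent to $c_*\lambda'<1$, which says that the spin-glass instability precedes the ferromagnetic one. At $\beta=\infty$ we have $c_*=6-2\sqrt5=1.5278\ldots$ Constants may depend on $\beta$.

\subsection{Context in mathematics}

Frieze and Pegden \cite{FP} proved that $G(n,c/n)$, when triangle-free, maps w.h.p.\ to the 5-cycle if $c$ is close enough to $1$, and that it does not at $c=4$. For many random constraint satisfaction problems the end of the replica symmetric phase has been characterized \cite{CKM}. Neither result describes the solutions beyond that phase.

For the fully connected Sherrington--Kirkpatrick model, FRSB is a theorem. Auffinger, Chen and Zeng \cite{ACZ} showed that there are infinitely many levels at zero temperature. Zhou \cite{Zhou} proved that the Parisi measure is supported on an interval just below the critical temperature. Lopatto \cite{Lopatto} and Chen \cite{Chen} have since treated lower temperatures. These proofs start from the optimality conditions for the Parisi formula \cite{AC}.

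For diluted models, the hierarchical structure of the spins and the M\'ezard--Parisi formula have recently been established in several settings \cite{Pan15,OAI,Pan26,PanPotts,FDS}. Such theorems allow any number of levels and do not say how many occur. Moreover, the interpolation bound \cite{FL,PT} behind the formula needs a convex interaction. Circular coloring is not convex, because $\lambda<0<\lambda'$.

\subsection{Summary of the main results}

\subsubsection{The replica symmetric phase reaches the spin-glass instability}

\begin{theorem}\label{thm:RS}
Assume \eqref{eq:beta} and $0<c\le c_*$. Then $Z>0$ w.h.p., and $n^{-1}\log Z\to\varphi(c)$ in probability. For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p.\ $\mu^{\otimes2}(|R|>\varepsilon)\le e^{-\eta n}$.
\end{theorem}

\subsubsection{Just beyond the instability the overlaps fill an interval}

Call a symmetric array $(q_{ab})_{a\ne b}$ \emph{ultrametric} if $q_{ab}\ge\min(q_{ac},q_{bc})$ for all distinct $a,b,c$. The main result concerns the unperturbed measure.

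\begin{theorem}\label{thm:main}
Assume \eqref{eq:beta}. There is $\kappa>0$ such that for every $\delta\in(0,1)$ the following holds for $c=c_*+\tau$ whenever $\tau>0$ is small enough. W.h.p.\ $Z>0$. For every $k\ge2$ and $\varepsilon>0$, w.h.p.\ there is a number $q_+\ge\kappa\tau$, which may depend on $G$, such that
\[
\mu^{\otimes k}\big(|R(\sigma^a,\sigma^b)-q_{ab}|<\varepsilon\ \text{ for all }a<b\big)\ge e^{-\varepsilon n}
\]
for every ultrametric $k\times k$ array with entries in $[\delta q_+,q_+]$.
\end{theorem}

We deduce this from a description of the Parisi function, which is defined as usual after a small perturbation. Here $a\wedge b$ denotes the branching levels of the Ruelle tree of Section~\ref{sec:trees}. Each of them is uniform on $[0,1]$.

\begin{theorem}\label{thm:parisi}
Under the assumptions of Theorem~\ref{thm:main} there are random probability measures $\tilde\mu$, with $e^{-o(n)}\mu\le\tilde\mu\le e^{o(n)}\mu$ w.h.p., that have the following property. Every subsequential limit in law of the overlap array of independent samples from $\tilde\mu$ has the form $(q(a\wedge b))_{a\neq b}$. The function $q$ may be random and is independent of the tree. Almost surely it is continuous and nondecreasing on $[0,1]$, with
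\[
q(1)\ge\kappa\tau,\qquad q(0)\le\delta\,q(1).
\]
\end{theorem}

Thus, given $q$, the support of the overlap is a nondegenerate interval. There are infinitely many levels, and there is no gap between them.

\subsubsection{Stability replaces the variational principle}

We place weak random fields at all levels of a Ruelle cascade and derive the cavity equation. A spin is bounded, so its total squared response to these fields is finite. This forces the de Almeida--Thouless stability condition \cite{AT} at every level. We then show that a solution with a jump cannot be stable on both sides of the jump.

Several ideas come from earlier work. Coupling a non-convex model to a cascade is due to Mourrat \cite{Mourrat}. Lemma~\ref{lem:indep} is a version of the structure theorems of \cite{OAI,Pan26,FDS}, proved from stochastic stability \cite{AiC}; we claim no novelty for probing a hierarchy with Poisson perturbations. Adding the stability inequalities at the two ends of a gap is the device of Zhou \cite{Zhou}, where the order parameter is a number. Here the order parameter is infinite-dimensional and has three critical directions. The main new work is to make that comparison with errors small relative to the jump, however small the jump is.

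\section{Replica Symmetric Solution}

\subsection{Moments}

Let $D$ denote relative entropy with respect to the uniform law, and let a hat denote Fourier coefficients.

\begin{lemma}\label{lem:entropy}
Let $p$ be a law on $\mathbb{Z}_5$, and let $\alpha,\gamma$ be $|\hat p(1)|,|\hat p(2)|$ in either order. Then $D(p)\ge\alpha^2+\gamma^2/4$.
\end{lemma}

\begin{proof}
Expectations are uniform over $\mathbb{Z}_5$. Write $5p=1+u$ and split $u=u_1+u_2$ into harmonics, with $\E u_1^2=2\alpha^2$ and $\E u_2^2=2\gamma^2$. Then $\E u_1^3=\E u_2^3=0$, $\E u_1^2u_2\le2\alpha^2\gamma$ and $\E u_1u_2^2\le2\alpha\gamma^2$. Put $v=u_1+u_2/2$ and $r=\E uv=2\alpha^2+\gamma^2$.

Taylor's formula gives $D=\int_0^1(1-t)\,\E[u^2/(1+tu)]\,dt$. Insert $u^2/(1+tu)\ge2uy-y^2(1+tu)$ with $y=v-tr$. This yields
\[
D\ge r-\tfrac12\E v^2-\tfrac16\E v^2u+\tfrac1{12}r^2
\ge\alpha^2+\tfrac13(\alpha^2-\gamma)^2+\gamma^2\big(\tfrac5{12}-\tfrac5{12}\alpha+\tfrac13\alpha^2\big).
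\]
The last bracket is at least $55/192>1/4$.
\end{proof}

\begin{proposition}\label{prop:apriori}
For every $\varepsilon>0$ there are $\tau_0,\eta>0$ such that for each $c\le c_*+\tau_0$ the following holds w.h.p. We have $|n^{-1}\log Z-\varphi(c)|\le\varepsilon$. With $\mu^{\otimes2}$-probability at least $1-e^{-\eta n}$, the empirical law of $(\sigma^1_i,\sigma^2_i)$ is within $\varepsilon$ of uniform.
\end{proposition}

This contains Theorem~\ref{thm:RS}.

\begin{proof}
We use the second moment method as in \cite{AN}, conditioning on the number of edges, which is $cn/2+o(n)$. The expected weight of the assignments with color frequencies $p$ is at most $e^{n(\varphi-I_1(p)+o(1))}$, where
\[
I_1(p)=D(p)-\tfrac c2\log\big(1+2\lambda|\hat p(2)|^2+2\lambda'|\hat p(1)|^2\big)\ge(1-c\lambda')D(p).
\]
For pairs with empirical law $\pi$ the exponent is $2\varphi-I_2(\pi)$, where
\[
I_2(\pi)=D(\pi)-\tfrac c2\log(1+X),\qquad X=\sum_{(j,k)\ne(0,0)}\lambda_j\lambda_k|\hat\pi(j,k)|^2,
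\]
with $\lambda_0=1$, $\lambda_{\pm1}=\lambda'$ and $\lambda_{\pm2}=\lambda$.

Suppose that $\pi$ has uniform marginals. Let $X_j$ be the sum of $|\hat\pi|^2$ over the four frequencies $(\pm j,\pm j)$. Since $\lambda\lambda'<0$ and $(\lambda'/\lambda)^2<1/4$, we have $c_*X\le X_2+X_1/4$. Lemma~\ref{lem:entropy} applied to the rows of $\pi$, together with Parseval's identity, gives $X_2+X_1/4\le2D(\pi)$. As $\log(1+X)<X$ for $X\neq0$, it follows for $c\le c_*$ that $I_2(\pi)>0$ unless $\pi$ is uniform.

By compactness and Markov's inequality, it now suffices to prove the following. For every $\eta'>0$, w.h.p.\ $Z\ge e^{n(\varphi(c)-\eta')}$ if $\tau_0$ is small enough.

Take independent uniform edges at average degree $\min(c,c_*)$. Let $Z_b$ be the weight of the balanced assignments, whose class sizes differ by at most one. We have shown that $\E Z_b^2\le e^{o(n)}(\E Z_b)^2$. Hence $Z_b\ge\E Z_b/2\ge e^{n\varphi(c)-o(n)}$ with probability $e^{-o(n)}$. By McDiarmid's inequality, w.h.p.\ the edge sequence is within $o(n)$ changes of this event. So w.h.p.\ $G(n,c/n)$ is within $\tau_0n$ edge changes of it. This suffices if $\beta<\infty$.

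If $\beta=\infty$, we have found $e^{n\varphi(c)-o(n)}$ balanced assignments that violate at most $\tau_0n$ edges. Lemma~\ref{lem:repair} below finishes the proof, because a Hamming ball of radius $\delta n$ has size at most $e^{\eta'n/2}$ for small $\delta$.
\end{proof}

\subsection{From approximate to proper colorings}

\begin{lemma}\label{lem:repair}
Let $\beta=\infty$. For every $\delta>0$ there is $\varepsilon>0$ such that the following holds w.h.p.\ for each $c\le1.55$. All but $e^{n(\varphi(c)-\varepsilon)}$ of the balanced assignments violating at most $\varepsilon n$ edges of $G(n,c/n)$ are within Hamming distance $\delta n$ of a proper coloring of $G$.
\end{lemma}

\begin{proof}
Put $y=2\sigma$. An edge $uv$ is satisfied when $y_v-y_u=2+\ell(u,v)$ modulo $5$ with \emph{slack} $\ell(u,v)\in\{0,1\}$. Then $\ell(u,v)+\ell(v,u)=1$. Call a directed path of satisfied edges \emph{taut} if its total slack is at most $3$.

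Start from the set $S_0$ of endpoints of violated edges. An \emph{ear} is a taut path or cycle that leaves the current set, passes through at least one vertex outside it, and returns. Add ears as long as possible, and call the result $S$.

\emph{The repair.} Triangle-free graphs all of whose subgraphs have average degree below $12/5$ are circularly 5-colorable \cite{BHIKW}. By the standard first moment bound, w.h.p.\ this applies to $G[S]$ whenever $|S|\le\delta'n$, for a small constant $\delta'$. Write a proper coloring of $G[S]$ as $y_u+t_u$ with $0\le t_u\le4$. For $v\notin S$, let $t_v$ be the maximum of $0$ and of $t_u$ minus the slack of a path from $u\in S$ to $v$ that meets $S$ only at $u$.

By construction $t_w\ge t_v-\ell(v,w)$ for every edge $vw$ with $w\notin S$. The same holds if $v\notin S$ and $w\in S$, since otherwise the path defining $t_v$, followed by $vw$, would be an ear. These inequalities say that $y+t$ is proper. It differs from $y$ only on vertices reachable from $S$ by taut paths.

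\emph{The size of the repair.} Fix $\sigma$ and $S_0$. Given their number, the satisfied edges are uniformly distributed. For increasing events we may therefore, up to a constant factor, include each allowed pair independently with probability $4/n$. A vertex then has on average $0.8$ neighbors of each slack.

The vertices reachable from a given set by taut paths are dominated by four successive subcritical branching processes, whose total size has an exponential tail. Take a union bound over sets. If $\delta'$ is small, then outside an event of probability $e^{-\Omega(n)}$ no set of size $\delta'n$ reaches more than $\delta n$ vertices.

If $|S|>\delta'n$, stop the construction at $\lfloor\delta'n\rfloor$ vertices. The added vertices form disjoint taut paths. All but one of these paths are joined to the stopped set by two further edges, and all these edges are distinct. The expected number of taut paths with $l$ edges is at most $n(l+1)^3(0.8+o(1))^l$. Give each added vertex the weight $1.1$ and sum over unordered families of paths. For $|S_0|\le\delta'n/2$ the probability is at most
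\[
Cn\,1.1^{-\delta'n/2}\exp(C\delta'^2n)=e^{-\Omega(n)}
\]
when $\delta'$ is small.

Neither rate depends on $\varepsilon$. The expected number of pairs $(\sigma,S_0)$ has an exponential rate that tends to $\varphi(c)$ as $\varepsilon\to0$. Markov's inequality completes the proof.
\end{proof}

\section{Cavity Method with a Continuum of Levels}

\subsection{Replica trees and messages}\label{sec:trees}

A \emph{replica tree} $T$ has a root at level $0$, $k$ labelled leaves at level $1$, and branching vertices $v$ with $d_v\ge2$ children at levels $x_v<1$. Leaves $a$ and $b$ separate at level $a\wedge b$. The \emph{Ruelle tree} \cite{Ruelle,BS} is the exchangeable infinite tree whose first $k$ leaves have law
\begin{equation}
\PP_k(dT)=\frac1{(k-1)!}\prod_v(d_v-2)!\,x_v^{d_v-2}\,dx_v. \label{eq:ruelle}
\end{equation}
Its branching levels are dense along every path.

A \emph{system} is a standard probability space with a right-continuous filtration $(\F_x)_{0\le x<1}$. Its \emph{replicas} on $T$ are copies of the sample point that share $\F_{x_v}$ at each vertex $v$ and continue conditionally independently. \emph{Cascade replicas} are the replicas on the Ruelle tree, and $\av{\cdot}$ is the limiting average over them.

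A \emph{message} $\rho$ is a system with a spin $\sigma\in\mathbb{Z}_5$. Let $\rho_T$ be the law of the spins on $T$, and put
\[
f_x=5\,\PP(\sigma=\cdot\mid\F_x),\quad f=f_{1-},\quad M_x=\E[z(\sigma)\mid\F_x],\quad Q(x)=\E M_xM_x^{\mathsf T}.
\]
We write $|f-1|$ for the root mean square over $\mathbb{Z}_5$. The matrix $Q(x)$ is the $z\otimes z$ moment of two replicas that separate at $x$. The trivial message $\one$ has $f=1$. Mixtures are formed with an $\F_0$-measurable choice.

We identify messages whose tree laws agree almost everywhere. Convergence means convergence of $\rho_T$ in $\PP_k$-measure for every $k$. The marginals $f$ of the cascade replicas are determined by their spins, since $f_x$ is the color frequency on the branches that leave a path near level $x$.

\emph{Compactness.} Tree laws are computed from indicators by alternately conditioning and multiplying. A martingale with values in $[0,1]$ satisfies $\int\E|N_{x+t}-N_x|^2dx\le t$. By the Kolmogorov--Riesz theorem, every sequence of messages therefore has a subsequence along which the tree laws converge. The limit is realized on a separable factor of the ultraproduct, because both operations commute with ultraproducts \cite{HK}. The same applies to systems with countably many spins. A filtration is continuous outside a countable set of levels. Away from that set, all these expressions depend continuously in $L^2$ on the levels.

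\emph{Reweighting.} Let $W\ge0$ be bounded given $\F_0$. Then $\av W>0$ exactly when $\E[W\mid\F_0]>0$. Indeed, on the latter event $\E[W\mid\F_x]$ is bounded below for small $x$, and infinitely many branches leave the first path at such levels.

Suppose that this event is sure, and keep each cascade replica with probability proportional to $W$. The invariance property of Ruelle cascades \cite{BS,PanBook} states that \emph{the kept replicas are the cascade replicas of the same filtered space under a new measure} $\PP^W$, given by
\begin{equation}
\E^W\phi=\E\frac{\av{W\phi}}{\av W}. \label{eq:tilt}
\end{equation}
For a filtration with finitely many steps, put $X_1=\log W$ and $X_{x-}=x^{-1}\log\E[e^{xX_x}\mid\F_{x-}]$. Then $\PP^W$ has density $\exp\sum_xx(X_x-X_{x-})$, and $\E\log\av W=\E X_0$.

A general filtration is approximated by finite ones. The probability that replica $l$ is the first one kept has a density built from conditional expectations, and this density converges. By Scheff\'e's lemma the measures $\PP^W$ converge in total variation, so the invariance passes to the limit.

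Reweightings compose, and they preserve the law on $\F_0$. Given $\F_{1-}$ they act by Bayes' rule. Independent systems stay independent under a product weight.

\emph{The cavity map.} The product $\rho\rho'$ is obtained by reweighting independent copies by the indicator that their spins agree. The message $P\rho$ is obtained by passing the spin through $P$. A \emph{weak field} with vector $v$, $|v|\le1/2$, and level $x$ is the message with $f=1+\xi\,v\cdot z$, where $\xi$ is a fair sign revealed at level $x$.

Fix $v_1,v_2,v_3$ of length $1/2$ such that the matrices $v_jv_j^{\mathsf T}$ span the symmetric $2\times2$ matrices. Let $\RR_h(\rho)$ be the product of Poisson$(c)$ copies of $P\rho$ and of Poisson$(h)$ weak fields, each with a uniform vector $v_j$ and a uniform level. Iterating $\RR_h$ to a fixed depth gives a random tree $\TT$. Its number $|\TT|$ of vertices and fields satisfies $\E C^{|\TT|}<\infty$ for all $C$.

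\subsection{The perturbed model}

Start with $\sigma\sim\mu$, drawn at level $1$. (If $Z=0$, use the uniform law.) Reweight by two kinds of factors, whose signs are independent.
\begin{itemize}
\item Each site carries Poisson$(h)$ weak fields $1+\xi\,v_j\cdot z(\sigma_i)$, chosen as above.
\item A \emph{probe} at site $i$ has weight $\exp\sum_{a\le K}t_a\one\{\sigma_i=s_a\}\prod_{b\ne a}\xi_{ab}$. The fair sign $\xi_{ab}=\xi_{ba}$ is revealed at a rational level $x_{ab}\in[0,1)$, and the $t_a\in[-1,1]$ are rational. Enumerate all types of probes. Place Poisson$(2^{-j}\sqrt n/K)$ probes of the $j$th type at uniform sites.
\end{itemize}
The graph and the positions, types and levels of all factors belong to $\F_0$. Given the signs, the law of $\sigma$ is w.h.p.\ between
\begin{equation}
e^{-Chn-o(n)}\mu\quad\text{and}\quad e^{Chn+o(n)}\mu. \label{eq:density}
\end{equation}
The sites are exchangeable. We take subsequential limits of the system with spins $\sigma_1,\sigma_2,\dots$ as $n\to\infty$.

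\begin{lemma}\label{lem:indep}
Every such limit is a mixture of systems in which the sites are independent copies of one message.
\end{lemma}

\begin{proof}
Let $F$ be a function of $k$ cascade replicas. The derivative at $t=0$ of its expectation under the weight $e^{tU}$ is $\sum_{a\le k}\E FU^a-k\,\E FU^{k+1}$. So differentiation adds a leaf, which may coincide with an old one. By \eqref{eq:ruelle}, repeated differentiation on a tree $T$ integrates over enlarged trees $T'$ with the signed weight $\varpi(T')/\varpi(T)$, where
\[
\varpi(T)=\prod_v(-1)^{d_v-1}(d_v-2)!\,x_v^{d_v-2}\,dx_v .
\]

Adding one probe of a fixed type changes the law of the model by $o(1)$ in total variation. Expectations with the extra probe have uniformly bounded derivatives of each order in $(t_a)$. Their mixed derivative at $t=0$ therefore tends to zero. Averaging the signs of the probe gives the indicator that the added leaves satisfy $a\wedge b\ge x_{ab}$. Taking differences, we obtain in the limit, for almost every $T$,
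\begin{equation}
\int\frac{\varpi(T')}{\varpi(T)}\;H\;\E_{T'}[FF']=0. \label{eq:ss}
\end{equation}
Here $F$ prescribes the colors of site $1$ on the old leaves, and $F'$ those of site $2$ on the added leaves. The indicator $H$ restricts the branching levels between added leaves to given rational intervals.

A \emph{pattern} is a binary tree with a color on each leaf. Let $S,S'$ be patterns whose branching levels are all distinct and above $x$. Let $N_x$ be the probability, given $\F_x$, that site $1$ shows $S$. Define $N'_x$ likewise for site $2$ and $S'$. Let $A_x(S,S')$ be the signed integral of $\E[FF'\mid\F_x]$ over all placements of $S'$ that share an edge with $S$ above level $x$. In $A_x$ we omit the constant factor $\varpi(S')$.

Apply \eqref{eq:ss} with $T$ made of two copies of $S$ joined at level $x$. Let the added leaves form two copies of $S'$ joined in a short interval around $x$. Average all other levels over small disjoint intervals. As the interval around $x$ shrinks, only the terms in which the two joining vertices coincide survive.

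Each new arm then either enters an old arm or starts a new branch. With zero, one or two new branches, the joining vertex contributes $1$, $-x$ or $2x^2$. The arms are independent given $\F_x$. With bars denoting the averages over levels, we get
\[
0=\E\big[2\bar A_x^2-4x\bar A_x\bar N_x\bar N'_x+2x^2(\bar N_x\bar N'_x)^2\big]=2\,\E(\bar A_x-x\bar N_x\bar N'_x)^2 .
\]
Hence $A_x=xN_xN'_x$ for almost all levels of the patterns, and by right-continuity for all $x$ below them.

Let $y$ be the lowest branching level of $S$ and $S'$, with $y=1$ if both are single leaves. Decomposing according to where the patterns separate gives
\[
A_x=\E\Big[B-\int_x^yN_uN'_u\,du\;\Big|\;\F_x\Big].
\]
If $y=1$, then $B$ is the product $N_1N'_1$ of the two indicators. If $S$ splits at $y$ into $S_1,S_2$, then
\[
B=N^{S_2}_yA_y(S_1,S')+N^{S_1}_yA_y(S_2,S')-yN_yN'_y=yN_yN'_y .
\]
The case where $S'$ splits is symmetric. Thus $xN_xN'_x-\int_0^xN_uN'_u\,du$ is a martingale on $(0,y]$. Integration by parts shows that $N_xN'_x$ is one too.

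By continuity in the levels, this remains true for two colorings of the same tree, binary or not, at almost all levels. Induction on the tree shows that sites $1$ and $2$ are independent on it given $\F_0$. The limiting empirical law over the sites is therefore $\F_0$-measurable on each tree. Condition on all these empirical laws and apply de Finetti's theorem.
\end{proof}

\subsection{The cavity equation and the absence of confined variables}

Call a message \emph{$\varepsilon$-regular} if $\E|f-1|^2\le\varepsilon$ and $\E\sum_sf(s)^{-100}\le K_0$. The constant $K_0$ is fixed in the next proof. Both conditions involve convex functions of $f$, so they are preserved under limits.

\begin{proposition}\label{prop:cavity}
For every $\varepsilon>0$, if $\tau$ and $h$ are small enough, the messages in Lemma~\ref{lem:indep} are almost surely $\varepsilon$-regular and satisfy $\rho=\RR_h(\rho)$.
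\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is small. Proposition~\ref{prop:apriori} and \eqref{eq:density} give $\E|f-1|^2\le\varepsilon$.

Remove a uniform vertex $o$. This bound and Lemma~\ref{lem:indep} also apply to the remaining system; let $\rho$ be its message. Up to an event of probability $o(1)$, the full system is obtained from it by a weight $W$. This weight consists of Poisson$(c)$ edges from $o$ to uniform sites and of Poisson$(h)$ fields at $o$. Reweighting only selects replicas, so this description survives in the limit on the event $\av W>0$.

\emph{This event is sure.} This is clear if $\beta<\infty$. For $\beta=\infty$, let $\Sigma$ be the set of colors that a site takes in the cascade replicas, that is, the support of $f_0$. As in \cite{SGZ}, call the site \emph{confined} if $\Sigma\ne\mathbb{Z}_5$. Given $\rho$, this has some probability $p\le C\varepsilon$. Put $\phi=4^{4-|\Sigma|}$ for confined sites and $\phi=0$ otherwise.

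The event $\av W=0$ requires two confined neighbors of $o$, which has probability at most $Cp^2$. If $o$ has exactly one confined neighbor, its set of colors is the neighborhood of $\Sigma$ in the 5-cycle, which is strictly larger than $\Sigma$. So in the full system the mean of $\phi$ at $o$ is at most $\frac c4\E\phi+C\,\E p^2$. At another uniform site it is at least $\E\phi-C\,\E p^2$. The two means agree by exchangeability. Since $c<4$, we get $\E p\le\E\phi\le C\varepsilon\,\E p$, and so $p=0$.

\emph{The equation.} Further uniform sites are independent of $W$, so their message is still $\rho$, and together they determine $\rho$. Given $\rho$, the vertex $o$ has message $\RR_h(\rho)$. Exchangeability gives $\rho=\RR_h(\rho)$.

\emph{Negative moments.} Let $\pi_s$ be the law of $f$ after reweighting by $\one\{\sigma=s\}$, and let $\pi=\sum_s\pi_s$. For disjoint events $E_i$ and constants $w_i\ge0$,
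\[
\frac{\sum_iw_i\av{\phi\one_{E_i}}}{\sum_iw_i\av{\one_{E_i}}}\le\sum_i\frac{\av{\phi\one_{E_i}}}{\av{\one_{E_i}}}\qquad(\phi\ge0).
\]
By \eqref{eq:tilt}, the law of $f$ is therefore at most $\pi$. Now iterate the equation to depth four, with tree $\TT$ and $N$ vertices at depth four, and force a color at the root. The same inequality bounds the joint law of the $N$ incoming marginals $f_v$ by $C^{|\TT|}\pi^{\otimes N}$.

Put $\Lambda(f)=(\max f/\min f)^{100}$. All entries of $P^4$ are positive. Hence the root marginal has $\Lambda\le C^{|\TT|}\prod_{v\ne v_0}\Lambda(f_v)$ for any one boundary vertex $v_0$, and we omit the largest factor. With $Y_t=\int\min(\Lambda,t)\,d\pi$ and $\varepsilon'=\pi(\Lambda>2)$, this gives
\[
Y_t\le\E\big[C^{|\TT|}10^N\big]+\varepsilon'\,\E\big[C^{|\TT|}NY_t^{N-1}\big]\qquad(t\ge1).
\]
Call the first term $C_1$; we may assume $C_1\ge5=Y_1$. By \eqref{eq:tilt}, $\varepsilon'\to0$ as $\varepsilon\to0$. For small $\varepsilon$ the inequality excludes $Y_t=2C_1$. As $Y_t$ is continuous, $Y_t<2C_1$ for all $t$. Take $K_0=10C_1$.
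\end{proof}

\section{Stability of the Hierarchical Solution}

From now on $o(1)$ refers to the limit $\varepsilon,\tau\to0$. Estimates are uniform in the level $m$ introduced below.

\subsection{Marked levels and networks}

Fix $m\in[0,1)$. A \emph{marking} of a message is a $\sigma$-field $\F_*$ with $\F_{m-}\subset\F_*\subset\F_m$, where $\F_{0-}$ is trivial. Products and mixtures inherit markings, with the mixing variable placed in $\F_*$. A \emph{marked tree} has one vertex at level $m$, at which the replicas share exactly $\F_*$.

Let $\nu_k$ be the measure on marked trees obtained from \eqref{eq:ruelle} by fixing the level of one vertex at $m$ and summing over the choice of that vertex. It is continuous in $m$. Its mass is at most $k$, since each added leaf creates a vertex at a given level at rate at most one.

A linear combination $u$ of marked messages is \emph{null} if it vanishes on unmarked trees. An example is the difference of two markings of one message. Let $Q_*(u)$ be the $z\otimes z$ moment of two replicas that separate at the mark. With $|\cdot|$ denoting total variation, put
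\[
\|u\|_{j,p}=\sup_kk^{-p}\Big(\int|u_T|^j\,d\nu_k\Big)^{1/j}.
\]
Define $\|u\|^\circ_{j,p}$ in the same way with $\PP_k$ in place of $\nu_k$. Let $\mathcal B_{j,p}$ be the completion of the null elements. We use $\mathcal B_{4,3}$ and $\mathcal B_{2,7}$.

We can \emph{open} a mark by replacing $\F_x$ with $\F_*$ for $m\le x<m+\zeta$. An opened null element vanishes unless the tree has a vertex in this interval. Its integrals against $\PP_k$, divided by $\zeta$, converge as $\zeta\to0$ to the integrals against $\nu_k$. Reweighted measures converge in total variation, as in Section~\ref{sec:trees}.

A \emph{network} is a finite rooted forest whose edges carry the weight $P$, with independent messages attached to its vertices. Some of these are fixed $\varepsilon$-regular \emph{side messages}, and the others are \emph{inputs}. The \emph{size} counts vertices and messages. Reweighting by the total weight $W$ gives the \emph{output}, which is the law of the root spins on replica trees. It is multilinear in the inputs.

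A network is \emph{soft} if every choice of input colors extends to a coloring of positive weight. An input is \emph{padded} if it ends a pendant path of at least four edges in the subtree spanned by the inputs. Since $P^4>0$, a tree is soft if all its inputs but at most one are padded.

If some input of a soft network is null, open all marks and define
\[
J=-\lim_{\zeta\to0}\frac2\zeta\,\E\log\av W,
\]
again extended multilinearly. This number does not depend on the root. We write networks as products, as in $J(u\cdot P(\rho\,Pv))$.

\begin{lemma}\label{lem:network}
Consider a soft network of size $s$ with inputs $u_i$, at least one of them null. Put $I_l=\int\prod_i|u_{i,T}|\,d\nu_l$, and let $O_k$ be the $\nu_k$-integral of the total variation of the output.
\begin{enumerate}
\item[(a)] $O_k\le C^s\sup_{l\ge k}(k/l)^{20}I_l$, and $|J|\le C^s\sup_ll^{-20}I_l$. The first bound also holds for arbitrary inputs if $\nu$ is replaced by $\PP$.
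\item[(b)] For fixed $s$ and $k$, replacing side messages by $\one$ changes $J$, and the output in $L^1(\nu_k)$, by $o(1)\sup_ll^{-20}I_l$.
\item[(c)] Let the network consist of $j\le4$ disjoint paths with $\ell$ edges, each leading from an input to a root. Let $\theta=4|\lambda|^\ell\le1/2$ and $k'=\lceil\theta k\rceil$. If $\varepsilon$ is small in terms of $\ell$, then $O_k\le C\sup_{l\ge k'}(k'/l)^{20}I_l$, with $C$ independent of $\ell$.
\item[(d)] The output and $J$ depend continuously on $m$ and on the marked and unmarked tree laws of the messages.
\end{enumerate}
\end{lemma}

\begin{proof}
By opening the marks, it suffices to work with unmarked trees.

(a) Condition on the marginals $f$ of the side messages in each replica, and sum over all spins except the inputs. After division by $C^s$, the weight lies between $w_0=C^{-2s}\prod\min f$ and $1$. Keep replica $a$ if an independent uniform variable $U_a$ is below its weight.

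Let $N$ be the index of the $k$th replica with $U_a\le w_0$. It does not depend on the inputs. On any fixed tree every replica has the same marginal law. The Chernoff and Jensen inequalities therefore give
\[
\PP(N>l\mid\text{tree})\le C(k/l)^{21}\,\E w_0^{-21}.
\]
On the event $l/2<N\le l$, the first $k$ kept replicas are obtained from the first $l$ by a Markov kernel that does not involve the laws of the inputs. Apply this kernel to the signed law $\bigotimes_iu_{i,T}$ and sum over $l=k,2k,4k,\dots$ This bounds $O_k$.

For $J$, expand $\log\av W=-\sum_l\av{1-W}^l/l$. On any tree and for any input colors, H\"older's inequality bounds the mean of $\prod_{a\le l}(1-W^a)$ by $\E(1-w_0)^l\le Cl^{-21}\E w_0^{-21}$. This also shows that the limit defining $J$ exists.

(b) Run the two networks with the same tree, input colors and auxiliary randomness. They treat one of the first $l$ replicas differently with conditional probability at most $l\cdot o(1)$. The tail bounds of (a) control large $l$.

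(c) For each choice of root colors, write the weight as $W_0+W_1$, where $W_0$ is the minimum over the input colors. Let $w_0$ be the sum of $W_0$ over the root colors. Let $w_1$ be $\theta$ plus the largest possible sum of $W_1$. All entries of $P^\ell$ are at least $(1-\theta)/5$. With trivial side messages we therefore have $w_0\ge(1-\theta)^j$ and $w_1\le(j+1)\theta$.

Give each replica type $0$ or $1$ with probabilities proportional to $w_0$ and $w_1$, and discard the rest. Keep a replica of type $0$, drawing its root colors from $W_0/w_0$. Keep a replica of type $1$ with given root colors with probability $W_1/w_1$. Only replicas of type $1$ read the inputs.

The replicas of type $1$ arise by reweighting the side messages alone. They thus form a Ruelle tree on which the inputs have their original laws. Let $N'$ be the number of them that precede the $k$th replica of type $0$. By exchangeability, given these replicas and the two frequencies, $N'$ is negative binomial with mean $k\av{w_1}/\av{w_0}$. Given their tree, Jensen's inequality bounds the 21st moment of $\av{w_1}/\av{w_0}$ by $\E^{w_1}(w_1/w_0)^{21}$. For small $\varepsilon$ this is at most $(C\theta)^{21}$, by regularity and because $w_1\ge\theta$. So $\PP(N'>l\mid\text{their tree})\le C(k'/l)^{21}$, and we conclude as in (a).

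(d) In (a) we may sample the side spins instead of using their marginals, with the same tail bound. The output and $J$ are then uniformly convergent series of integrals of tree laws against the measures $\nu_l$.
\end{proof}

Total variation is multiplicative under tensor products. Applying the lemma to $j$ disjoint copies of a network therefore gives the corresponding bounds in $L^j$; in (b) we alter only one of the copies. In particular, by H\"older's inequality:
\begin{itemize}
\item a network with one input is a bounded operator on both spaces;
\item a soft network with two inputs is bounded from the $(4,3)$ norms to the $(2,6)$ norm;
\item $J$ is bounded on four inputs in the $(4,3)$ norm, and any two of these may be replaced by one input in the $(2,7)$ norm.
\end{itemize}

We also use a \emph{regrouping rule}: $J$ is unchanged when a branch is replaced by its output, provided that a null input lies outside the branch and both networks are soft. Indeed, $\log\av W$ is the sum of the term of the branch and the term of the rest after reweighting by the branch. The first term is cancelled by the null input, which has total mass zero. In the second, only trees with a vertex in $[m,m+\zeta)$ contribute, and on these the opened branch converges to its output.

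\subsection{The critical modes}

For a symmetric $2\times2$ matrix $A$ define
\[
(e_A)_T(s_1,\dots,s_k)=5^{-k}\sum z(s_a)^{\mathsf T}A\,z(s_b),
\]
where the sum runs over the pairs $a<b$ that separate at the mark. Then $Q_*(e_A)=A$ and $c_*Pe_A=e_A$, so $e_A$ can always be padded.

Let $g_v$ be the weak field with vector $v$ at level $m$ marked by its sign, minus the same field with the trivial marking. Then $Pg_v=g_{\lambda v}$. Expanding in $t$ shows that $t^{-2}g_{tv}\to e_{vv^{\mathsf T}}$ in both spaces. Let $\Pi u=e_{Q_*(u)}$. This is a projection of rank three.

\begin{lemma}\label{lem:gap}
In both spaces, $\|(c_*P)^\ell-\Pi\|\to0$ exponentially. Moreover, for every $\eta>0$ and every large $\ell$, the following holds once $\varepsilon,\tau$ are small. If $L_iu=c\,\rho_i\,Pu$ with $\varepsilon$-regular marked messages $\rho_i$, then $\|L_1\cdots L_\ell-\Pi\|\le\eta$.
\end{lemma}

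\begin{proof}
A null element $u$ has zero one-leaf marginals. Its two-leaf marginals vanish except on pairs that separate at the mark, where they all equal one $5\times5$ matrix. Let $\hat u$ be the sum of this matrix over such pairs, with uniform laws on the other leaves. On the matrix, $c_*P\otimes P$ has eigenvalues $1$, $\lambda'/\lambda$ and $(\lambda'/\lambda)^2$. So $(c_*P)^\ell\hat u\to\Pi u$ exponentially.

The kernel $P^\ell$ makes each spin uniform independently with probability $1-\theta$, where $\theta=4|\lambda|^\ell$. The element $u-\hat u$ vanishes on restriction to at most two leaves. Let $S$ be binomial with parameters $k,\theta$. For $p\ge3$ we have $\E[S^p;S\ge3]\le C\theta^3k^p$. Hence $\|(c_*P)^\ell(u-\hat u)\|\le Cc_*^\ell\theta^3\|u\|\le C|\lambda|^\ell\|u\|$. This proves the first claim.

On trees with $k$ leaves, Lemma~\ref{lem:network}(c) bounds $L_1\cdots L_\ell u$ by $Cc^\ell\lceil\theta k\rceil^p\|u\|$. The element $\Pi u$ is bounded there by $Ck^{2+1/j}\|u\|$. For large $\ell$, both bounds are below $\eta k^p\|u\|/2$ for all $k$ beyond some $k_0(\ell,\eta)$. For $k\le k_0$ use Lemma~\ref{lem:network}(b) and the first claim.
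\end{proof}

\begin{lemma}\label{lem:values}
\begin{enumerate}
\item[(a)] $J(e_A\cdot u)=\tr(A\,Q_*(u))$.
\item[(b)] $J(e_A^3)=-2m\tr A^3$.
\item[(c)] Let $m=0$. Then $J\ge0$ for every soft network in which each input is a finer marking minus a coarser marking of one message, or is $e_A$ with $A\ge0$. Moreover $J(e_A^4)\ge\frac94\|A\|^4$ for $A\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The quadratic term of $\log\av{1+\xi v\cdot z}$ is $-\frac12\av{\xi v\cdot z}^2$. The two opened markings differ on pairs that separate in $[m,m+\zeta)$. Thus $J(g_v\cdot u)=v^{\mathsf T}Q_*(u)v+O(|v|^4)$.

(b) Multiply two weak fields with vectors $tv,tv'$ and signs $\xi,\xi'$. The normalization is $1+t^2\xi\xi'\,v\cdot v'$. After reweighting, $r=\E\xi\xi'=mt^2\,v\cdot v'+O(t^4)$. All third moments of $z$ vanish, so $M=\xi p+\xi'p'$ with $p=tv+O(t^3)$ and $p'=tv'+O(t^3)$. Revealing only $\xi$ gives $\xi(p+rp')$, and revealing only $\xi'$ gives $\xi'(p'+rp)$.

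The alternating sum of the four second moments is $-r(pp'^{\mathsf T}+p'p^{\mathsf T})+O(t^6)$. Hence $Q_*(e_Ae_B)=-m(AB+BA)$, and (a) applies.

(c) After opening, $\E\log\av W=\E\,\zeta^{-1}\log\E[e^{\zeta X_\zeta}\mid\F_*]$. Here $X_\zeta$ is the free entropy at level $\zeta$ from Section~\ref{sec:trees}. It does not depend on the markings, and it has exponential moments by softness and regularity. Expanding in $\zeta$ shows that $J$ is the multilinear extension of $\E(\E[X_0\mid\F_*])^2$.

For each input, the difference of the two conditional expectations is an orthogonal projection. These projections commute, because the messages are independent on $\F_0$. So $J$ is the squared norm of a projection of $X_0$. The elements $e_A$ are limits of positive combinations of such inputs.

For four weak fields, this projection is to leading order the joint cumulant of the four functions $v\cdot z$. Write $A=vv^{\mathsf T}+v'v'^{\mathsf T}$ with $|v|^2=\|A\|$, and keep only the term with four copies of $v$. The fourth cumulant of $v\cdot z$ is $-\frac32|v|^4$.
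\end{proof}

\subsection{The stability condition}

For an $\varepsilon$-regular marked message $\rho$ put
\[
Lu=c\,\rho\,Pu,\qquad[u,v]=J(u\cdot Pv),\qquad\Gamma(u,v)=[u,L^3v].
\]
If $\rho$ solves the cavity equation, $L$ is its linearization. The bracket is defined when one argument is given by a padded network. The form $\Gamma$ is bounded on all of $\mathcal B_{2,7}$. Reversing a path and regrouping show that $\Gamma$ is symmetric and that $\Gamma(Lu,v)=\Gamma(u,Lv)$.

Apply Lemma~\ref{lem:gap} with a small fixed $\eta$ and an odd $\ell$. The Riesz projection of $L^\ell$ around $1$ is within $C\eta$ of $\Pi$. It gives an $L$-invariant splitting
\[
\mathcal B_{2,7}=\mathcal C\oplus\mathcal D,\qquad\dim\mathcal C=3,\qquad\|L^i|_{\mathcal D}\|\le C\gamma^i,\qquad\gamma^\ell=\tfrac12.
\]
By Lemmas~\ref{lem:network}(b) and~\ref{lem:values}(a), $\Gamma(e_A,e_A)=(\lambda^2+o(1))\tr A^2$. So $\Gamma$ is uniformly positive definite on $\mathcal C$. The eigenvalues of $L|_{\mathcal C}$ are therefore real, and they exceed $\gamma$. It follows that $\mathcal C$ and $\mathcal D$ are $\Gamma$-orthogonal.

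Call $\rho$ \emph{stable} if these three eigenvalues are at most $1$. We have $Q_*(\rho g_{v_j})=v_jv_j^{\mathsf T}+o(1)$, so the $\mathcal C$-components of the three elements $\rho g_{v_j}$ span $\mathcal C$. Also $Q_*$ is injective on $\mathcal C$. Consequently the positive semidefinite matrices
\[
\chi_{ij}=Q_*\big(L^i(\rho g_{v_j})\big),\qquad i\ge0,\quad j\le3,
\]
are unbounded if $\rho$ is unstable. If $\rho$ is stable, they are bounded by a constant that depends only on $\beta$. By Lemma~\ref{lem:network}(d), stability is thus preserved under limits of $\rho$ and $m$.

Call $\rho$ \emph{physical} if it is a limit, as $h\downarrow0$, of $\varepsilon$-regular solutions of $\rho=\RR_h(\rho)$. Physical messages are $\varepsilon$-regular and satisfy $\rho=\RR_0(\rho)$.

\begin{lemma}\label{lem:stable}
A physical message is stable for the marking $\F_m$ for every $m\in[0,1)$, and for the marking $\F_{m-}$ for every $m\in(0,1)$. With these markings it solves $\rho=\RR_0(\rho)$ also on marked trees.
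\end{lemma}

\begin{proof}
First let $\rho=\RR_h(\rho)$ with $h>0$, and iterate the equation to any finite depth. The levels of the weak fields are $\F_0$-measurable and almost surely distinct. The squared jumps of the root martingale $M_x$ at these levels have total expectation at most $2$.

Single out one field at depth $i$ by the Mecke formula. Each vertex on the path to it then carries an independent side message $\RR_h(\rho)=\rho$. If the field has vector $v_j$ and level $m$, its expected squared jump is $c^{-i}\tr\chi_{ij}(m)$ for almost every $m$. Therefore
\[
\frac h3\sum_{i\ge0}\sum_{j\le3}\int_0^1\tr\chi_{ij}(m)\,dm\le2 .
\]
So $\rho$ is stable at almost every level.

Now let $h\to0$. Along a subsequence, the marked laws converge for almost every level, so the limit is stable at almost every level. Finally approach $m$ from above or below through such levels. By martingale convergence, both stability and the marked equation pass to the limit.
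\end{proof}

The next lemma converts stability into an inequality. It replaces the optimality condition that a variational formula would provide.

\begin{lemma}\label{lem:key}
Consider a sequence of stable messages with $\varepsilon,\tau\to0$, and matrices $A\ge0$ with $\Delta=\tr A>0$. Let the null elements $d$ and $r=Ld-d$ be given by padded networks. Suppose that $\|r\|_{2,7}=O(\Delta^2)$ and that, for each fixed $i\ge0$,
\begin{equation}
[r,L^ir]=\tfrac14c_*^i\,J(e_A^2\cdot P^{i+1}e_A^2)+o(\Delta^4). \label{eq:rr}
\end{equation}
Then $[d,r]\le O(\Delta^4)$. If $m\to0$, then $[d,r]\le o(\Delta^4)$.
\end{lemma}

\begin{proof}
By stability, the sequence $t_i=[d,L^id]$ converges. Its first difference at $0$ is $[d,r]$, and its second differences are $[r,L^ir]$. Hence
\[
[d,r]=-\sum_{i\ge0}[r,L^ir].
\]
For $i\ge3$ the $\mathcal C$-component of $r$ contributes a nonnegative amount, so $[r,L^ir]\ge-C\gamma^i\Delta^4$. Each fixed term is $O(\Delta^4)$ by \eqref{eq:rr}. If $m\to0$, each fixed term is at least $-o(\Delta^4)$, by Lemma~\ref{lem:values}(c) and continuity in $m$.
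\end{proof}

\section{Full Replica Symmetry Breaking}

\subsection{The Parisi function has no jump}

\begin{proposition}\label{prop:nojump}
If $\varepsilon$ and $\tau$ are small, then $Q$ is continuous on $[0,1)$ for every physical message.
\end{proposition}

\begin{proof}
Otherwise there is a sequence with $\varepsilon,\tau\to0$ and levels $m>0$ at which $A=Q(m)-Q(m-)\ne0$. Then $A\ge0$ and $\Delta=\tr A\le\varepsilon$.

Let $\rho_-$ and $\rho_+$ be $\rho$ with the markings $\F_{m-}$ and $\F_m$. Let $L_\pm$ be their operators. Put
\[
d=\rho_+-\rho_-,\qquad w=cPd,\qquad\rho_t=\RR_0\big((1-t)\rho_-+t\rho_+\big).
\]
Each $\rho_t$ has the unmarked law of $\rho$, so it is regular. We have $\rho_0=\rho_-$ and $\rho_1=\rho_+$. Since degrees are Poisson, $\frac{d}{dt}\rho_t=\rho_tw$. Therefore
\begin{equation}
d=\bar Ld,\qquad\bar Lu=c\Big(\int_0^1\rho_t\,dt\Big)Pu. \label{eq:secant}
\end{equation}
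In particular $d=\bar L^4d$ is given by a padded network. Lemma~\ref{lem:gap} gives $\|d-e_A\|_{4,3}=o(\|d\|_{4,3})$, so
\[
\|d-e_A\|_{4,3}=o(\Delta).
\]
By Lemma~\ref{lem:network}, in a fixed network with $j\le4$ factors $w$ we may thus replace each $w$ by $e_A$ and each side message by $\one$. The error in $J$ is $o(\Delta^j)$.

The residuals $r_\pm=L_\pm d-d$ satisfy
\[
r_-=-\int_0^1(1-t)\rho_tw^2\,dt,\qquad r_+=\int_0^1t\rho_tw^2\,dt,\qquad r_++r_-=\int_0^1t(1-t)\rho_tw^3\,dt .
\]
Both markings are stable, so Lemma~\ref{lem:key} applies to both. By Lemma~\ref{lem:values}(b),
\[
[d,r_-]=-\frac1c\int_0^1(1-t)J(\rho_tw^3)\,dt=\frac mc\tr A^3+o(\Delta^3).
\]
This is at most $O(\Delta^4)$, which forces $m\to0$. Lemma~\ref{lem:key} now gives $[d,r_+]+[d,r_-]\le o(\Delta^4)$. On the other hand, by Lemma~\ref{lem:values}(c),
\[
[d,r_++r_-]=\frac1c\int_0^1t(1-t)J(\rho_tw^4)\,dt\ge\frac3{8c}\|A\|^4-o(\Delta^4).
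\]
Since $\|A\|\ge\Delta/2$, this is a contradiction.
\end{proof}

\subsection{The Parisi function is not constant}

\begin{proposition}\label{prop:range}
There is $\kappa'>0$ with the following property. For every $\delta>0$, if $\varepsilon$ and $\tau>0$ are small, every physical message satisfies
\[
\tr Q(1-)\ge\kappa'\tau,\qquad\tr Q(0)\le\delta\tr Q(1-).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the size of the solution.} Put $u=\rho-\one$ and $V(x)=\E|f_x-1|^2=\tr Q(x)+V'(x)$, where $V'$ is the contribution of the other harmonic. Let $\Theta=\|V\|_{L^4[0,1]}$. We have $\Theta>0$, because the trivial message has $L=cP$ and is unstable.

Let $x_T$ be the highest branching level of a tree with $k$ leaves. Condition on all paths up to that level and expand the product of their marginals to second order. This gives $|u_T|\le k|\E f-1|+k^2V(x_T)$. Unmarked branching levels have intensity at most $k^2$, both under $\PP_k$ and under $\nu_k$ with $m=0$. Hence, for any marking at $m=0$,
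\begin{equation}
\|u\|^\circ_{4,3}+\|u\|_{4,3}\le C\big(|\E f-1|+\Theta\big). \label{eq:size}
\end{equation}

Replacing boundary messages one at a time writes $u=\RR_0^4(\rho)-\RR_0^4(\one)$ as an average of sums of padded networks with input $u$. Let $\rho^\TT$ be the output of a finite tree $\TT$ whose $N$ vertices at depth $k$ carry $\rho$. Telescoping once or twice, Lemma~\ref{lem:network}(a) gives
\begin{equation}
\|\rho^\TT-\one\|^\circ_{2,3}\le C^{|\TT|}\|u\|^\circ_{4,3},\qquad
\|\rho^\TT-\one-NP^ku\|^\circ_{2,6}\le C^{|\TT|}\big(\|u\|^\circ_{4,3}\big)^2. \label{eq:expand}
\end{equation}
Averaging at depth one shows that $u-cPu=O((\|u\|^\circ_{4,3})^2)$.

On one leaf, $1-cP$ is invertible on functions of mean zero, because $c\lambda<0$ and $c\lambda'<1$. Together with \eqref{eq:size} this gives $\|u\|^\circ_{4,3}=O(\Theta)$ and $|\E f-1|=O(\Theta^2)$. On two leaves we obtain
\[
\|V'\|_2=O(\Theta^2),\qquad\tau\|\tr Q\|_2=O(\Theta^2).
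\]
Since $V'\le\varepsilon$, the first bound gives $\|V'\|_4=o(\Theta)$. So $\Theta^2\le C\|\tr Q\|_4^2\le C\|\tr Q\|_2\tr Q(1-)$. The second bound now yields $\tr Q(1-)\ge\kappa'\tau$.

\emph{Step 2: an approximate jump at level zero.} Suppose that the second assertion fails along a sequence with $\varepsilon,\tau\to0$. Put $A=Q(0)$ and $\Delta=\tr A$. Step 1 gives $\Theta=O(\Delta)$ and $\tau=O(\Delta)$.

Take $m=0$. Let $\rho_+$ be $\rho$ marked by $\F_0$, and let $\rho^{(0)}$ be $\rho$ with the trivial marking. Put
\[
\rho^{(k)}=\RR_0^k(\rho^{(0)}),\qquad d_k=\rho_+-\rho^{(k)},\qquad y_k=\rho^{(k+1)}-\rho^{(k)}.
\]
The mark of $\rho^{(k)}$ reveals only the tree $\TT$ down to depth $k$. As in \eqref{eq:secant}, we have $d_{k+1}=\bar L_kd_k$ and $y_{k+1}=\bar L'_ky_k$, where the side messages of these operators are markings of $\rho$.

By \eqref{eq:size}, $\|d_k\|_{4,3}=O(\Delta)$ uniformly in $k$. By \eqref{eq:expand}, the mean of $z$ under $\rho^\TT$ is at most $C^{|\TT|}\Delta^2$. Hence $|Q_*(\rho^{(k)})|\le C_k\Delta^4$.

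At $m=0$ a marked tree has two arms. Given their leaf sets, they are independent Ruelle trees. On such a tree $y_0$ is the covariance, over $\TT$ of depth one, of the laws of $\rho^\TT$ on the two arms. So $\|y_0\|_{2,7}=O(\Delta^2)$ by \eqref{eq:expand}.

Let $k\to\infty$ slowly enough along the sequence. Lemma~\ref{lem:gap} gives
\begin{equation}
\|d_{k-4}-e_A\|_{4,3}=o(\Delta),\qquad\|y_{k-4}\|_{2,7}=o(\Delta^2),\qquad Q_*(y_k)=o(\Delta^3). \label{eq:slow}
\end{equation}
The elements $d=d_k$ and $y_k$ are given by padded networks with the inputs $d_{k-4}$ and $y_{k-4}$. Moreover
\[
(1-c_*P)d=y_k+(\bar L_k-c_*P)d=O(\Delta^2)\quad\text{in }\mathcal B_{2,7},
\]
by \eqref{eq:size} and Lemma~\ref{lem:network}(a). The operator $1-c_*P$ is invertible on the kernel of $\Pi$. So $\|d-e_A\|_{2,7}=O(\Delta^2)$. With Lemma~\ref{lem:values}(a) and \eqref{eq:slow}, this gives
\[
[d,y_k]=[e_A,y_k]+[d-e_A,y_k]=o(\Delta^4).
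\]

\emph{Step 3: instability.} Put $w=cPd$ and $\rho_t=\RR_0((1-t)\rho^{(k)}+t\rho_+)$. For the stable message $\rho_+$ the residual is
\[
r=Ld-d=\int_0^1t\rho_tw^2\,dt-y_k .
\]
By \eqref{eq:slow} it satisfies the hypotheses of Lemma~\ref{lem:key}, so $[d,r]\le o(\Delta^4)$.

However, $d_{k-4}$ is a finer marking minus a coarser one. Lemma~\ref{lem:values}(c) therefore gives $J(\rho_0w^3)\ge0$. It follows that
\[
J(\rho_tw^3)\ge\int_0^tJ(\rho_sw^4)\,ds\ge\tfrac94t\|A\|^4-o(\Delta^4).
\]
Hence $[d,r]\ge\frac3{4c}\|A\|^4-o(\Delta^4)$, a contradiction.
\end{proof}

\subsection{Consequences for the space of solutions}

\begin{proof}[Proof of Theorem~\ref{thm:parisi}]
Choose $\varepsilon$ small enough for Propositions~\ref{prop:nojump} and~\ref{prop:range}. Then choose $\tau$ small enough for these and for Proposition~\ref{prop:cavity}.

The configurations of the cascade replicas of the perturbed model are exchangeable. They are therefore independent samples from a random measure $\tilde\mu$. This measure is an average of conditional laws given the signs, so it satisfies \eqref{eq:density}.

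Fix $h$ and let $n\to\infty$. By Lemma~\ref{lem:indep} and the law of large numbers, every limit of the overlap array is a mixture of arrays $\frac12\tr Q(a\wedge b)$, taken over $\varepsilon$-regular solutions of $\rho=\RR_h(\rho)$. As $h\to0$, these solutions approach the compact set of physical messages. So if $h=h_n\to0$ slowly enough, every limit is a mixture over physical messages. The two propositions give the stated properties of $q=\frac12\tr Q$, with $q(1)=q(1-)\ge\kappa'\tau/2$. We take $\kappa=\kappa'/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:apriori} gives $Z>0$ w.h.p. Fix $k$ and $\varepsilon$, and measure distances between arrays in the maximum norm. Let $\mathcal E_K$ be the following event: for some $q_+>\kappa\tau$, every ultrametric $k\times k$ array with entries in $[\delta q_+,q_+]$ is at distance less than $\varepsilon/4$ from the overlap array of some $k$ of the first $K$ samples from $\tilde\mu$.

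This is an open condition on the overlaps. In every limit from Theorem~\ref{thm:parisi} its probability tends to $1$ as $K\to\infty$. Indeed, take $q_+=q(1)$. The range of $q$ contains $[\delta q_+,q_+]$, and the subtrees of the Ruelle tree are almost surely dense among all trees. Hence $\mathcal E_n$ holds w.h.p.

Call an array \emph{bad} if the overlaps lie within $\varepsilon$ of it with $\mu^{\otimes k}$-probability less than $e^{-\varepsilon n}$. The $\varepsilon/4$-neighborhood of the set of bad arrays is covered by a bounded number of $\varepsilon$-balls with bad centers. Its $\mu^{\otimes k}$-probability is thus $O(e^{-\varepsilon n})$. Its $\tilde\mu^{\otimes k}$-probability is w.h.p.\ at most $e^{-\varepsilon n+o(n)}$. So w.h.p.\ no $k$ of the first $n$ samples have their overlaps in it. On this event and $\mathcal E_n$, no ultrametric array with entries in $[\delta q_+,q_+]$ is bad.
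\end{proof}

\section{Conclusion}

For circular coloring of Erd\H{o}s--R\'enyi graphs with five colors and $\beta>\log(1+\sqrt5)$, the spin-glass instability computed in \cite{SGZ} is the exact end of the replica symmetric phase. Immediately beyond it the overlaps fill an interval. At zero temperature this happens inside the colorable phase. The combination proposed in \cite{SGZ}, zero energy together with full replica symmetry breaking, therefore does occur.

The window of degrees in Theorems~\ref{thm:main} and~\ref{thm:parisi} is not explicit. We have not shown that the limiting function $q$ is unique, or that $q(0)=0$. We also do not treat random 3-regular graphs, the main example of \cite{SGZ}. At zero temperature they lie a fixed distance beyond the instability, where the expansion used here does not apply.

\end{document}
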